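# Incremental Consistent k-Center Clustering with Approximation Ratio Below 4.55

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metric k-center clustering under adversarial point insertions, where at most one center may be replaced after each insertion. Grilnberger and Skarlatos [APPROX '26] achieved the approximation ratio $3+\sqrt5\approx5.236$ with a worst-case update time of $O(k^2)$. We give a deterministic algorithm with ratio $2+2\sqrt\varphi\approx4.544$, where $\varphi$ is the golden ratio, and a worst-case update time of $O(nk)$ on $n$ points. A second deterministic algorithm has ratio $2+2\sqrt2\approx4.828$ and retains the worst-case update time of $O(k^2)$. Both ratios hold even against the improper optimum, which may place its centers anywhere in the metric space. Against that stronger benchmark, and for $k\ge399$, we show that no deterministic algorithm with a worst-case recourse of 1 has a ratio below $1+\sqrt5\approx3.236$.

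**Keywords and phrases** Consistent Clustering, k-Center, Worst-Case Recourse

## 1 Introduction

The k-center problem asks for at most $k$ *centers* in a point set $P$ that minimize the largest distance from a point of $P$ to its nearest center. In general metric spaces, the ratio 2 is achievable in polynomial time [3, 7], and any smaller ratio is NP-hard [8].

When $P$ changes over time, the centers should also be stable. Lattanzi and Vassilvitskii [11] called this requirement *consistency*. Constant ratios with a constant number of center changes per update are known even when points are both inserted and deleted [10, 2, 5]. This paper concerns the *incremental* setting, in which points are only inserted.

**Worst-case recourse.** The *recourse* of an update is the number of points that enter the set of centers. A distant new point must become a center at once, so a worst-case recourse of 1 is the least that permits a bounded ratio. Grilnberger and Skarlatos [4] asked for the best ratio that a polynomial-time algorithm can achieve with this recourse.

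### 1.1 Upper Bounds

The doubling algorithm of Charikar, Chekuri, Feder, and Motwani [1] has ratio 8. Forster and Skarlatos [2] showed that it can be implemented with a worst-case recourse of 1, and they reduced the ratio to 6. Grilnberger and Skarlatos [4] reduced it further to $3+\sqrt5$, with a worst-case update time of $O(k^2)$. To our knowledge, this is the best published bound.

Let $\varphi=(1+\sqrt5)/2$ and $n=|P|$. Our main result is the following.

▶ **Theorem 1.** *For every $k\ge1$, there is a deterministic algorithm that maintains a set $S\subseteq P$ of $\min(k,n)$ centers under point insertions into $P$, in any metric space, such that:*

- *The approximation ratio is at most $2+2\sqrt\varphi<4.545$.*
- *The worst-case recourse is at most 1.*
- *The worst-case update time is $O(nk)$.*

This algorithm stores all points and is slower than that of [4]. A variant improves the ratio of [4] with no loss in update time.

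▶ **Theorem 2.** *In the same setting, there is a deterministic algorithm with approximation ratio at most $2+2\sqrt2<4.829$, worst-case recourse at most 1, and worst-case update time $O(k^2)$. It stores $O(k^2)$ points.*

The time bounds charge unit cost for distance queries and arithmetic. Theorem 2 also charges unit cost for rounding a number to a power of a fixed constant, an operation used in [4] as well.

We use several known ideas. Phases with geometrically growing radii come from [1]. Leaders, subphases, and the removal of centers in reverse Gonzalez order follow [2, 4]. Serving a well-separated set of points by nearby centers goes back to Hochbaum and Shmoys [7]. Keeping solutions for many radii in parallel is a streaming technique [12, 6]. Our contribution is a removal rule whose lower-bound certificate mixes centers with non-centers, together with a schedule of such certificates that permits longer phases.

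### 1.2 Lower Bounds

Kozma [9] proved that solutions built one center at a time cannot beat the ratio 2. As explained in [4], bounds of this kind carry over to our setting by inserting distant points. The paper [4] also shows that ratios below $\sqrt2$ require a worst-case recourse of $k$.

Like the analysis in [4], our proofs compare the solution with the *improper* optimum $\hat R^*$, whose centers need not belong to $P$. For this benchmark we prove a larger lower bound.

▶ **Theorem 3.** *Let $k\ge399$ and $\rho<1+\sqrt5$. There is a metric space in which no deterministic incremental algorithm with worst-case recourse 1 maintains at most $k$ centers from $P$ with cost at most $\rho\hat R^*$, regardless of its running time.*

For large $k$, the best deterministic ratio against $\hat R^*$ therefore lies between 3.236 and 4.545. We do not close this gap, and Theorem 3 makes no claim about the ratio against the ordinary optimum.

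## 2 Preliminaries

Let $P$ be a finite set in a metric space $(\mathcal X,\mathrm{dist})$. We write $\mathrm{dist}(p,S)=\min_{q\in S}\mathrm{dist}(p,q)$ and $\mathrm{cost}(S)=\max_{p\in P}\mathrm{dist}(p,S)$. A minimum over the empty set is $\infty$, and a maximum over the empty set is 0.

▶ **Definition 4** (optimal costs). *The optimal cost $R^*$ is the minimum of $\mathrm{cost}(S)$ over $S\subseteq P$ with $|S|\le k$. The optimal improper cost $\hat R^*$ is the infimum over $S\subseteq\mathcal X$ with $|S|\le k$.*

Clearly $\hat R^*\le R^*$, and $\hat R^*$ never decreases under insertions. The next fact follows from the pigeonhole principle and the triangle inequality.

▶ **Lemma 5** ([7]). *If $P$ contains $k+1$ points with pairwise distances at least $\delta$, then $\delta\le2\hat R^*$.*

A set is *$\delta$-separated* if its pairwise distances are greater than $\delta$.

A *Gonzalez order* [3] of a finite set $U$ starts with an arbitrary $g_1\in U$. It continues with a point $g_j\in U$ that maximizes $d_j:=\mathrm{dist}(g_j,\{g_1,\dots,g_{j-1}\})$. We put $d_1=\infty$ and $d_j=0$ for $j>|U|$. The sequence $(d_j)$ is non-increasing, and the points $g_1,\dots,g_j$ have pairwise distances at least $d_j$. For $\delta>0$ let
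$$G(\delta):=\{g_j : d_j>\delta\}.$$
The set $G(\delta)$ is $\delta$-separated, every point of $U$ is within $\delta$ of it, and it shrinks as $\delta$ grows. The first $k+1$ points of the order can be computed in $O(|U|k)$ time.

## 3 Technical Overview

When a point arrives, we add it to the centers and obtain a set $Q$ of $k+1$ points. We then remove one point of $Q$, possibly the new one. The recourse is thus at most 1, and the only decision is which point to remove.

**Protected centers and clients.** We maintain a lower bound $t\le2\hat R^*$ and two well-separated sets. The *protected centers* $K\subseteq Q$ may not be removed. The *clients* $I\subseteq P$ need not be centers, but each must keep a center nearby. If no point can be removed, then every unprotected point of $Q$ has a client that is far from the rest of $Q$. These clients and $K$ together form $k+1$ well-separated points, so $t$ can be raised. The argument needs no separation between $K$ and $I$.

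**Phases.** We aim for cost $(1+\beta)t$, which gives the ratio $2(1+\beta)$. A phase begins at $t=r$ with all points within $\beta r$ of $Q$, and it ends at $t=\alpha r$. Throughout the phase, a protected set of *leaders* covers $P$ within $(\alpha+\beta)r$. If $\alpha+\beta=\alpha\beta$, this restores the starting condition for the next phase. A smaller $\beta$ therefore requires a longer phase.

**Subphases.** The leaders alone suffice only once $t\ge(\alpha+\beta)r/(1+\beta)$. We bridge the levels below this threshold by subphases, each of which spans a factor $\beta$ and has its own choice of $K$ and $I$. One such subphase gives $\beta=\varphi$, as in [4]. Two give $\beta=\sqrt2$, and four give $\beta=\sqrt\varphi$. The difficulty is that the clients of a subphase must already have nearby centers when it begins, since no recourse is available to supply them.

## 4 Incremental Consistent k-Center Clustering

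In this section we prove Theorem 1. Set
$$\beta:=\sqrt\varphi\approx1.272,\qquad \alpha:=\frac{\beta}{\beta-1}\approx4.676 .$$
Since $\beta^2(\beta^2-1)=1$, we have
$$\alpha+\beta=\alpha\beta,\qquad \alpha=(1+\beta)\beta^3,\qquad \alpha+\beta=(1+\beta)\beta^4. \tag{1}$$
Since $\beta^3\approx2.058$, we also have
$$2<\beta^3<1+\beta<\alpha-\beta. \tag{2}$$

**State of the incremental algorithm.** A phase has a fixed *radius* $r$ and a non-decreasing *level* $t\in[r,\alpha r)$. Points present at the start of the phase are *old*, and later points are *fresh*. The sets $G(\delta)$ and the values $d_j$ refer to a Gonzalez order of the old points.

The algorithm keeps a set $L$ of *leaders*, a set $B$ of *guards*, and an auxiliary set $M$. These sets only grow during a phase. A fresh point $x$ is *outer* if $\mathrm{dist}(x,L)>\alpha r$. The level determines the subphase, the protected centers $K$, and the clients $I$:

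| Subphase | Range of $t$ | Protected centers $K$ | Clients $I$ |
|---|---|---|---|
| 0 | $[r,\beta r)$ | $L\cup B\cup\{\text{fresh } m\in M:\mathrm{dist}(m,L\cup B)>\beta r\}$ | $G(t)$ |
| 1 | $[\beta r,\beta^2r)$ | $L\cup\{b\in B:\mathrm{dist}(b,L)>t\}$ | $M$ |
| 2 | $[\beta^2r,\beta^3r)$ | $L\cup\{b\in B:\mathrm{dist}(b,L)>t\}$ | $G(\beta^3r)$ |
| 3 | $[\beta^3r,\beta^4r)$ | $L$ | $N$ |
| 4 | $[\beta^4r,\alpha r)$ | $L$ | $\emptyset$ |

The set $N$ is built once, when subphase 3 begins. Starting from $N=G(\beta^4r)$, we scan the outer points and add each one whose distance to the current $N$ exceeds $\beta^4r$.

The *next breakpoint* $\tau>t$ is the minimum of the following values:

- the right endpoint of the current subphase;
- in subphase 0, all $d_j$ with $d_j>t$;
- in subphases 1 and 2, all $\mathrm{dist}(b,L)$ with $b\in K\setminus L$.

Raising $t$ to a value below $\tau$ changes neither $K$ nor $I$.

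**Invariants for the approximation ratio.** During an insertion, $Q$ is the working set of $k+1$ points. Between insertions, $Q$ stands for $S$.

- **Invariant 1:** $t\le2\hat R^*$.
- **Invariant 2:** The pairwise distances within $K$, and those within $I$, are at least $\tau$.
- **Invariant 3:** $L\subseteq K\subseteq Q$, and every client is within $\max(\beta r,t)$ of $Q$.
- **Invariant 4:** Every point of $P$ is within $(\alpha+\beta)r$ of $L$.

### 4.1 Incremental Algorithm

**Starting a phase.** The procedure NewPhase declares all points of $P$ old and computes the first $k+1$ points of a Gonzalez order of $P$. It sets $r\leftarrow\max(t,d_{k+1})$ and then $t\leftarrow r$. For every $\delta\ge r$, the set $G(\delta)$ is now known and has at most $k$ points. Finally, the procedure lets $L$ be a maximal $\alpha r$-separated subset of $Q$, and it sets $B\leftarrow\emptyset$ and $M\leftarrow G(\beta^2r)$.

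#### 4.1.1 Preprocessing Phase

Any initial points are treated as insertions. While $n\le k$, we keep $S=P$. When point number $k+1$ arrives, we set $Q\leftarrow P$ and $t\leftarrow0$, call NewPhase, and enter Algorithm 1 at Step 2.

#### 4.1.2 Adversarial Point Insertion

Every later point $p$ is first *registered*. If the current subphase is $i$, registration applies the following rules.

- **(a)** If $\mathrm{dist}(p,L)>\alpha r$, and either $i\ge1$ or $\mathrm{dist}(p,B)>\beta r$, add $p$ to $L$.
- **(b)** If (a) did not apply, $i\le2$, and $\mathrm{dist}(p,L\cup B)>\beta^3r$, add $p$ to $B$.
- **(c)** Independently of (a) and (b), if $i\le1$ and $\mathrm{dist}(p,M)>\beta^2r$, add $p$ to $M$.

**Algorithm 1** InsertPoint($p$).

1. Add $p$ to $P$, set $Q\leftarrow S\cup\{p\}$, and register $p$.
2. For the current $K$ and $I$, compute
$$f:=\min_{q\in Q\setminus K}\ \max_{m\in I}\ \mathrm{dist}(m,Q\setminus\{q\}). \tag{3}$$
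3. If $f\le\max(\beta r,t)$, set $S\leftarrow Q\setminus\{q\}$ for a minimizer $q$ and stop.
4. Otherwise set $t\leftarrow\min(f,\tau)$. If subphase 3 has just begun, build $N$. If $t=\alpha r$, call NewPhase. Return to Step 2.

### 4.2 Analysis of the Incremental Algorithm

#### 4.2.1 Auxiliary Results

The first lemma justifies raising the level in Step 4.

▶ **Lemma 6** (removal lemma). *Let $K\subseteq Q\subseteq P$ with $|Q|=k+1$, let $I\subseteq P$, and let $e\ge0$. Suppose that the pairwise distances within $K$ and within $I$ are at least $\tau$, and that every point of $I$ is within $e$ of $Q$. If the value $f$ in (3) exceeds $e$, then $\min(f,\tau)\le2\hat R^*$.*

**Proof.** For each $q\in Q\setminus K$, choose $m_q\in I$ with $\mathrm{dist}(m_q,Q\setminus\{q\})\ge f>e$. Then $q$ is the unique point of $Q$ within $e$ of $m_q$, so the points $m_q$ are distinct. As $K\subseteq Q\setminus\{q\}$, we also have $\mathrm{dist}(m_q,K)\ge f>0$. Hence $K\cup\{m_q:q\in Q\setminus K\}$ consists of $k+1$ points with pairwise distances at least $\min(f,\tau)$. This includes the case $Q=K$, in which $f=\infty$. Lemma 5 completes the proof. ◀

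We say that a phase *starts properly* if, at its start, $r\le2\hat R^*$ and every point of $P$ is within $\beta r$ of $Q$.

▶ **Lemma 7.** *Throughout a phase that starts properly, the following hold.*

1. *$L$ is $\alpha r$-separated, $B$ is $\beta^3r$-separated, and $M$ is $\beta^2r$-separated. In subphase 0, $L\cup B$ is $\beta r$-separated.*
2. *In subphases 0 and 1, every point is within $\beta^2r$ of $M$. In subphases 0, 1, and 2, every fresh point is within $\beta^3r$ of $L\cup B$.*
3. *Every outer point was registered in subphase 0 and is within $\beta r$ of a guard.*
4. *Invariants 2 and 4 hold.*

**Proof.** Item 1 holds after NewPhase, and each registration rule preserves it. In particular, a leader added in subphase 0 is more than $\beta r$ from all guards. A new guard is more than $\beta^3r$ from all leaders and guards.

For item 2, the old points are within $\beta^2r$ of $G(\beta^2r)\subseteq M$. The claims for fresh points follow from rules (c) and (b), because $M$, $L$, and $B$ only grow.

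For item 3, let $x$ be outer. Since $L$ only grows, $x$ was more than $\alpha r$ from $L$ when it was registered, and yet rule (a) did not apply. So the subphase was 0 and $\mathrm{dist}(x,B)\le\beta r$.

For Invariant 4, every old point is within $\beta r$ of the initial $Q$. By the maximality of the initial $L$, every point of that $Q$ is within $\alpha r$ of $L$. Next, every guard is within $\alpha r$ of $L$: it was more than $\beta^3r$ from all earlier guards, so otherwise rule (a) would have made it a leader. By item 3, outer points are thus within $(\alpha+\beta)r$ of $L$. The remaining fresh points are within $\alpha r$ of $L$.

For Invariant 2, we check each subphase.

- In subphase 0, the set $K$ is $\beta r$-separated by item 1 and its definition. The pairwise distances in $G(t)$ are at least $\min\{d_j:d_j>t\}\ge\tau$.
- In subphases 1 and 2, we have $\tau\le\beta^3r$. Item 1 handles pairs of leaders and pairs of guards, and the definition of $\tau$ handles mixed pairs in $K$.
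- In subphases 3 and 4, $K=L$ and $\tau\le\alpha r$.
- In subphase $i\in\{1,2,3\}$, the set $I$ is $\beta^{i+1}r$-separated and $\tau\le\beta^{i+1}r$. ◀

#### 4.2.2 Proofs of the Invariants

▶ **Lemma 8.** *Every phase starts properly. All four invariants hold at every execution of Step 2, and after every insertion with $n>k$.*

**Proof.** We use induction over the steps of the algorithm. The first phase starts properly because $Q=P$ and $r=d_{k+1}\le2\hat R^*$ by Lemma 5. Invariants 1 and 3 hold at a proper start, where $K=L\subseteq Q$. By Lemma 7, it suffices to show that these two invariants are preserved and that the next phase starts properly.

*Registration.* The sets $L$ and $B$ only grow, so the only point that can enter $K$ or $I$ is $p$, which belongs to $Q$. The value $\hat R^*$ does not decrease.

*Removal.* Step 3 removes an unprotected point, and its test ensures that all clients remain within $\max(\beta r,t)$ of the centers.

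*Raising the level.* Lemma 6 with $e=\max(\beta r,t)$ shows that the new level is at most $2\hat R^*$. Suppose first that the phase continues. Raising the level never adds a point to $K$ and never decreases $\max(\beta r,t)$. So we only need to check new clients, and these appear only when a subphase begins.

- *Subphase 1 begins.* The old points of $M$ form $G(\beta^2r)$ and were already clients. A fresh point of $M$ either was protected or is within $\beta r$ of $L\cup B$, which was protected. In both cases it is within $\beta r$ of $Q$.
- *Subphase 2 begins.* There are no new clients, since $G(\beta^3r)\subseteq G(\beta^2r)\subseteq M$.
- *Subphase 3 begins.* The points of $G(\beta^4r)$ were already clients. Any other $x\in N$ is outer, so it is within $\beta r$ of a guard $b$ by Lemma 7. By (2),
$$\mathrm{dist}(b,L)>(\alpha-\beta)r>\beta^3r .$$
Hence $b$ was protected just before the level was raised, and $\mathrm{dist}(x,Q)\le\beta r$.
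- *Subphase 4 begins.* There are no clients.

Suppose now that the level reaches $t=\alpha r$. By Invariants 3 and 4 and by (1), every point is within $(\alpha+\beta)r=\beta t$ of $Q$. The new radius $\max(t,d_{k+1})$ is at least $t$. It is at most $2\hat R^*$ by Invariant 1 and Lemma 5. So the next phase starts properly. ◀

#### 4.2.3 Worst-Case Update Time

▶ **Lemma 9.** *Algorithm 1 stops after $O(k)$ executions of Step 2 and takes $O(nk)$ time.*

**Proof.** When a phase starts, $P$ is covered by $k$ balls of radius $d_{k+1}\le r$. Since $L$ is $\alpha r$-separated and $\alpha>2$, we have $|L|\le k$. The set $L$ does not change again during this insertion. If the insertion reaches subphase 4 of the new phase, then $Q\setminus K\ne\emptyset$ and $f=0$, so the algorithm stops. Hence an insertion starts at most one phase and visits at most ten subphases.

If Step 4 sets $t=f<\tau$, then the next test in Step 3 succeeds. Otherwise Step 4 ends the subphase, or it deletes a point from $K$, or it deletes a client from $G(t)$. Both sets have at most $k+1$ points. So there are $O(k)$ iterations.

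Registration takes $O(n)$ time and NewPhase takes $O(nk)$ time. In $O(nk)$ time we compute, for every point, its two nearest points in $Q$ and its distance to $L$. In subphase 0 we also compute its distance to $L\cup B\subseteq Q$. These values are recomputed after NewPhase.

With these values, $K$, $I$, $\tau$, and $f$ can be found in $O(n)$ time per iteration. Indeed, the inner maximum in (3) is the larger of $\max_{m\in I}\mathrm{dist}(m,Q)$ and the largest second-nearest distance among clients whose nearest point is $q$.

Finally, the outer points added to $N$ are within $\beta r$ of $Q$, as shown in the proof of Lemma 8. They are more than $\beta^4r>2\beta r$ apart, so there are at most $k+1$ of them. Thus $|N|\le2k+1$, and $N$ is built in $O(nk)$ time. ◀

#### 4.2.4 Approximation Ratio

▶ **Lemma 10.** *After every insertion with $n>k$, it holds that $\mathrm{cost}(S)\le(1+\beta)t$.*

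**Proof.** By Invariant 3, $K\subseteq S$. Every client is within $\beta r$ of $S$ in subphase 0, and within $t$ of $S$ in later subphases. In subphase $i$ we have $t\ge\beta^ir$. We combine these facts with Lemma 7.

*Subphase 0.* An old point is within $t$ of $G(t)$, and hence within $t+\beta r\le(1+\beta)t$ of $S$. A fresh point is within $\beta^3r$ of $L\cup B\subseteq S$, and $\beta^3r\le(1+\beta)t$ by (2).

*Subphase 1.* Every point is within $\beta^2r$ of $M=I$, and hence within $\beta^2r+t\le(1+\beta)t$ of $S$.

*Subphase 2.* An old point is within $\beta^3r$ of a client, and a fresh point is within $\beta^3r$ of $L\cup B$. Every guard is protected or is within $t$ of a leader. So every point is within $\beta^3r+t\le(1+\beta)t$ of $S$.

*Subphase 3.* Every outer point was registered in subphase 0 and was already outer when $N$ was built. So all old points and all outer points are within $\beta^4r$ of $N$, and hence within $\beta^4r+t\le(1+\beta)t$ of $S$. The remaining points are within $\alpha r$ of $L$, and $\alpha r=(1+\beta)\beta^3r\le(1+\beta)t$ by (1).

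*Subphase 4.* By Invariant 4 and (1), the cost is at most $(\alpha+\beta)r=(1+\beta)\beta^4r\le(1+\beta)t$. ◀

**Proof of Theorem 1.** The cost is 0 while $n\le k$. Afterwards, Lemma 10 and Invariant 1 give
$$\mathrm{cost}(S)\le2(1+\beta)\hat R^*\le(2+2\sqrt\varphi)R^*.$$
Only the inserted point can enter $S$, so the recourse is at most 1. Lemma 9 gives the update time. ◀

## 5 Worst-Case Update Time Independent of n

We now prove Theorem 2. A Gonzalez order of all points is too expensive here, so we order only $Q$, as in [2, 4]. The clients come from greedy nets that are maintained in the background. In this section,
$$\beta:=\sqrt2,\qquad\alpha:=2+\sqrt2,\qquad\text{so that}\quad\alpha+\beta=\alpha\beta=(1+\beta)\beta^2 .$$

### 5.1 Nets for All Radii

For $j\in\mathbb Z$ let $\sigma_j=\beta^2\alpha^j$. The net $N_j$ starts empty and receives each inserted point whose distance to the current $N_j$ exceeds $\sigma_j$. It is $\sigma_j$-separated and covers $P$ within $\sigma_j$.

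Once $N_j$ has $k+1$ points, we call it *full* and store only this flag. In that case $\sigma_j\le2\hat R^*$ by Lemma 5. A *run* is a maximal interval of indices $j$ with the same stored value.

▶ **Lemma 11.** *There are at most $3k+1$ runs, and they can be updated in $O(k^2)$ time per insertion.*

**Proof.** For the analysis, take a Gonzalez order of $P$. Given a threshold $\sigma=\sigma_j$, let $i\le k+1$ be the largest index with $\sigma<d_i/2$. There are three cases.

- Suppose $i=k+1$. No net point is within $\sigma$ of two of $g_1,\dots,g_{k+1}$, so the net is full. These thresholds lie in one run.
- Suppose $i\le k$ and $2d_{i+1}\le\sigma<d_i/2$. Partition $P$ by the nearest point among $g_1,\dots,g_i$. Each part has diameter at most $2d_{i+1}\le\sigma$, and different parts are at least $d_i-2d_{i+1}>\sigma$ apart. So the net consists of the earliest point of each part. For each $i$, these thresholds lie in one run.
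- Otherwise $i\le k$ and $d_{i+1}/2\le\sigma<2d_{i+1}$. As $\alpha>2$, there are at most two such thresholds for each $i$.

This gives at most $1+k+2k$ runs.

To insert $p$, we compute its distance to the net of each non-full run. The point joins exactly those nets whose threshold is below this distance, so each run splits into at most two. We then flag full nets and merge equal neighbors. With the nets stored in insertion order, this takes $O(k)$ time per run. ◀

### 5.2 Incremental Algorithm

We use the same preprocessing and Algorithm 1, without the construction of $N$. The nets are updated at every insertion, starting with the first. The other definitions are replaced as follows.

**Starting a phase.** Let $r=\alpha^j$ be the largest integer power of $\alpha$ that does not exceed the minimum pairwise distance in $Q$. Set $t\leftarrow r$, $A_0\leftarrow Q$, and $A\leftarrow\emptyset$. Compute a Gonzalez order of $A_0$, to which $G(\cdot)$ and $d_i$ now refer, and set $L\leftarrow G(\alpha r)$.

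| Subphase | Range of $t$ | $K$ | $I$ | $\tau$ |
|---|---|---|---|---|
| 0 | $[r,\beta r)$ | $G(t)\cup A$ | $N_j$ | $\min(\beta r,\min\{d_i:d_i>t\})$ |
| 1 | $[\beta r,\beta^2r)$ | $L$ | $N_j$ | $\beta^2r$ |
| 2 | $[\beta^2r,\alpha r)$ | $L$ | $\emptyset$ | $\alpha r$ |

**Registration.** In subphase 0, add $p$ to $A$ if $\mathrm{dist}(p,A_0\cup A)>\beta r$. If $p$ was added and $\mathrm{dist}(p,L)>\alpha r$, add it to $L$ as well. In subphases 1 and 2, add $p$ to $L$ if $\mathrm{dist}(p,L)>\alpha r$.

**Full nets.** After each registration and each phase start, set $t\leftarrow\max(t,\beta^2r)$ if $N_j$ is full. A full net is therefore never used in Step 2.

### 5.3 Analysis

**Proof of Theorem 2.** We verify the same four invariants. The first phase starts properly by Lemma 5, since $Q=P$. Consider any phase that starts properly.

*Invariant 4.* Every point of $A_0\cup A$ is within $\alpha r$ of $L$. Old points and points registered in subphase 0 are within $\beta r$ of $A_0\cup A$. Later points are within $\alpha r$ of $L$.

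*Invariant 2.* The set $L$ is $\alpha r$-separated and $N_j$ is $\beta^2r$-separated. In subphase 0, the pairwise distances in $G(t)$ are at least $\tau$. Each point of $A$ is more than $\beta r$ from all other points of $A_0\cup A$.

*Invariant 3.* It holds at the start of the phase, when all points are within $\beta r$ of $Q$. Registration adds only $p\in Q$ to $K$ or $I$, and it keeps $L\subseteq K$. Raising the level only shrinks $K$ and $I$. Step 3 preserves the invariant by its test.

*Invariant 1.* Step 4 preserves it by Lemma 6. The jump for a full net preserves it by Lemma 5.

A phase ends only when Step 3 fails in subphase 2, which means that $Q=L$. Then $Q$ is $\alpha r$-separated, so the new radius is at least $\alpha r$. By Lemma 5, the new radius is at most $2\hat R^*$. All points are within $(\alpha+\beta)r=\beta\cdot\alpha r$ of $Q$. Hence the next phase starts properly.

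*Approximation ratio.* In subphase 0, every point is within $\beta r$ of $A_0\cup A$, and every point of that set is within $t$ of $K$. So the cost is at most $\beta r+t$. In subphase 1, the clients give cost at most $\beta^2r+t$. In subphase 2, the leaders give cost at most $(\alpha+\beta)r=(1+\beta)\beta^2r$. Each of these bounds is at most $(1+\beta)t\le(2+2\sqrt2)\hat R^*$.

*Recourse, time, and space.* Again, only the inserted point can enter $S$. At the start of a phase, two points of $Q$ are less than $\alpha r$ apart, so $L\ne Q$. An insertion therefore starts at most one phase, and it has $O(k)$ iterations as in Lemma 9. The sets $A_0$, $A$, $L$, $K$, and $I$ have $O(k)$ points each. Starting a phase and finding the two nearest points of $Q$ for all clients take $O(k^2)$ time. Each iteration then takes $O(k)$ time. By Lemma 11, the nets take $O(k^2)$ time and space. ◀

## 6 Lower Bound Against the Improper Optimum

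The adversary below inserts only points that must become centers immediately. An algorithm with recourse 1 then never has a chance to open any other center.

**Proof of Theorem 3.** We take $k=399$. For larger $k$, add $k-399$ isolated points to the initial set; each of them permanently occupies one center. Recall that $\varphi^2=\varphi+1$ and $\varphi^3=\varphi^2+\varphi$.

*The metric space.* The affine plane of order 7 has 49 points and 56 lines. Each line has 7 points, and two lines share at most one point.

A *gadget* has a *block* $C_v$ for each point $v$ of the plane. The block consists of a point $(v,*)$ and a point $(v,\ell)$ for each line $\ell\ni v$. We call $\ell$ the *label* of $(v,\ell)$, and $(v,*)$ has no label. Two points of a gadget are joined by an edge of length

- $1$ if they lie in the same block,
- $\varphi$ if they have the same label,
- $\varphi^2$ otherwise.

For each gadget, each line $\ell$, and each $v\in\ell$, we add a *probe* $p_{v,\ell}$. It is joined by edges of length $\varphi$ to all points of $C_v\setminus\{(v,\ell)\}$. The seven probes of a line are split into two *groups* of sizes 3 and 4. Probes in the same group are joined by edges of length $\varphi^2$.

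Take eight disjoint gadgets with their probes, together with $k$ isolated points. Use shortest-path distances truncated at $\varphi^3$. The distance between two points of a gadget equals the length of their edge. Indeed, a detour through a probe costs at least $2\varphi>\varphi^2$, and a path between different blocks with two or more edges costs at least $\varphi+1$.

Embed this finite metric isometrically into $\mathcal X=\ell_\infty^d$ by mapping each point to its vector of distances. In $\ell_\infty^d$, a set of diameter $\delta$ lies in a ball of radius $\delta/2$. An algorithm with ratio $\rho<2\varphi=1+\sqrt5$ therefore satisfies:

> (∗) If $P$ can be partitioned into at most $k$ sets of diameter at most $\delta$, where $\delta>0$, then $\mathrm{cost}(S)<\varphi\delta$.

*Stage 1.* Initially $P$ consists of the 392 blocks. By (∗) with $\delta=1$, every block contains a center. There are at most seven further centers, so some gadget $\Gamma$ has exactly 49 centers. Since $49<56$, some line $X$ is not the label of any center in $\Gamma$.

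Insert the seven probes $p_{v,X}$ of $\Gamma$. The blocks and these probes form at most $k$ sets of diameter at most 1, so the cost stays below $\varphi$. Each probe is at least $\varphi$ from all other points, so it must become a center when it arrives.

All later insertions will be isolated points, at most $k-10$ in total. The eight gadgets, the two groups, and the isolated points form at most $k$ sets of diameter at most $\varphi^2$. By (∗), the cost stays below $\varphi^3$, so each isolated point also becomes a center on arrival. Since the recourse is 1, no point becomes a center after the initial solution except at its own insertion. In particular, no point of $\Gamma$ with label $X$ ever becomes a center.

*Stage 2.* Insert six isolated points. Consider the following sets:

- the sets $\{p_{v,X}\}\cup(C_v\setminus\{(v,X)\})$ in $\Gamma$, for $v\in X$;
- all other blocks;
- the set $\{(v,X):v\in X\}$ in $\Gamma$;
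- the six isolated points, as singletons.

These are $392+1+6=k$ sets of diameter at most $\varphi$, so the cost is below $\varphi^2$.

It follows that every block contains a center. For a block $C_v$ of $\Gamma$ with $v\in X$, the only points outside $C_v$ at distance below $\varphi^2$ from $(v,X)$ are points of $\Gamma$ with label $X$. None of them is a center. For any other block, $(v,*)$ is at least $\varphi^2$ from all points of $P$ outside the block.

The blocks and the isolated points thus use at least 398 centers. So at most one probe is a center, now and at all later times.

*Stage 3.* Insert isolated points until there are $k-10$ of them. The cost is below $\varphi^3$, so each isolated point and each gadget other than $\Gamma$ needs its own center. At most three centers remain for $\Gamma$ and the probes. Say that a center *serves* a probe if their distance is below $\varphi^3$. All seven probes must be served.

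A probe serves only its own group. A path to the other group passes through two different blocks, so it has length at least $3\varphi>\varphi^3$.

Now suppose that a center $y\in\Gamma$ serves $p_{v,X}$. A path from $p_{v,X}$ to $y$ that starts with an edge to another probe has length at least $\varphi^2+\varphi=\varphi^3$. So a shortest path starts with an edge into $C_v$, and $\mathrm{dist}(y,C_v)<\varphi^2$. If $y=(u,*)$, this forces $v=u$. If $y=(u,\ell)$, it forces $v\in\ell\cap X$, where $\ell\ne X$. In either case $v$ is determined by $y$, so $y$ serves at most one probe.

At most one of the three centers is a probe, so they serve at most $4+1+1=6$ probes. This is a contradiction. ◀
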